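# Weighted Sum-Capacity and a Complete Characterization of Separable Parallel Gaussian Single-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel Gaussian network is separable if coding each carrier on its own, with power allocation, is optimal for all channel gains and powers. Cadambe and Jafar showed that, for the sum rate and single-antenna nodes, the MAC-Z-BC network is the only separable single-hop network with independent messages. We settle the same question for every weighted sum rate and every antenna configuration, for connected networks in which each node has a link of positive weight. The separable networks form two families of trees, cut out by explicit conditions on the weights that do not depend on the numbers of antennas. For example, the Z network with weights $a,b,c$ on its interfered, cross and interference-free links is separable if and only if $b\ge c$ and $b^2\ge ac$. For every separable network we determine the weighted sum-capacity at all gains and powers.

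## I. Introduction

Multi-carrier and fading systems are modeled as parallel Gaussian networks. When such a network is separable, its capacity follows from single-carrier capacities and a power allocation. Multiple access (MAC) and broadcast (BC) networks are separable, while interference networks are not [2], [3].

Cadambe and Jafar [1] located the boundary for the sum rate with single-antenna nodes: the separable networks are exactly the MAC-Z-BC networks. They left open the cases of multiple antennas and of the whole capacity region. Other separability results, such as [4], [5], impose conditions on the channel gains. So do the capacity results for the Z channel region in [6] and for the many-to-one X channel in [7]. We know of no classification beyond that of [1].

A capacity region is described by its weighted sum-capacities, so the finer question is in which directions a network is separable. Our main result answers it. *A weighted single-hop network is separable if and only if it is a tree centered at one receiver and satisfies (2) below, or a tree centered at one transmitter and satisfies (3).* Equal weights recover the theorem of [1] and extend it to multiple antennas. Unequal weights give separable networks on infinitely many further topologies, together with their weighted sum-capacities.

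## II. System Model: Weighted Parallel Single-Hop Networks

**Definition 1 (Network).** A network consists of a connected bipartite graph between $S$ transmitters and $D$ receivers, a number of antennas at each node, and a weight $\mu_{j,i}\ge0$ on each link $(j,i)$. Every node lies on a link of positive weight.

Each link carries an independent message. A link of weight zero plays the role of a link without a message, so weights in $\{0,1\}$ give the message sets of [1]. There is no feedback, relaying or cooperation.

An *instance* specifies $F$ carriers, powers $P_i>0$, and complex matrices $H_{j,i}(f)$ that vanish off the graph and are known to all nodes. The outputs are
$$Y_j(f)=\sum_i H_{j,i}(f)X_i(f)+Z_j(f),$$
with independent $\mathcal{CN}(0,I)$ noises. Over a block of length $n$, Transmitter $i$ has expected total energy at most $nP_i$. The weighted sum-capacity $C(P)$ is the supremum of $\sum\mu_{j,i}R_{j,i}$ over achievable rates. The same quantity for carrier $f$ alone is $C_f$.

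*Notation.* Logarithms are natural, $x^+=\max(x,0)$, and $U_{>k}=(U_{k+1},\dots,U_S)$. A receiver is *private* if it has degree one, and *shared* otherwise.

### A. Separability

**Definition 2 (Separability).** A network is separable if every instance satisfies
$$C(P)=C_{\rm sep}(P):=\sup_{\sum_fP^{[f]}\le P}\ \sum_f C_f(P^{[f]}).$$

Clearly $C\ge C_{\rm sep}$. Time sharing shows that $C_{\rm sep}$ is concave, and it is nondecreasing.

**Definition 3 (Sub-network).** A sub-network is a network obtained by deleting links, nodes or antennas and keeping the remaining weights.

**Lemma 1** (cf. [1]). *A network with an inseparable sub-network is inseparable.*

To see this, set all deleted gains to zero. The messages on deleted links then have rate zero under both joint and separate coding.

## III. Main Result: The Two Families of Separable Networks

### A. Background and Motivation

Two known causes of inseparability are interference alignment across carriers [2] and the use of one carrier to remove interference from another [3]. Several of our examples adapt these ideas and the constructions of [1]. The sharp threshold comes from a third effect. The transmitters correlate their inputs across carriers so that the interference is correlated while the total received signal is not.

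The matching converse is delicate. For the Z network it involves
$$(a-b)\,h(X_1+X_2+Z)-a\,h(X_2+Z)+c\,h(GX_2+Z').$$
For $b=c<a$, Gaussian optimality of such a functional was conjectured in [8] and disproved in [9]. Lemma 3 provides the Gaussian optimality we need when $b>c$ and $b^2>ac$, in a form that covers any number of transmitters.

### B. Main Result: Separability and Weighted Sum-Capacity

**Definition 4.** A network is *MAC-centered* if one receiver, Receiver 0, is linked to all transmitters and all other receivers are private. Order the weights of the links to Receiver 0 as $w_1\ge\dots\ge w_S$, and put $\Delta_k=w_k-w_{k+1}$ with $w_{S+1}=0$. Let $c_i$ be the largest weight on the other links of Transmitter $i$, with $c_i=0$ if there are none. If $w_S>0$, define
$$\theta=w_1\sum_{i=1}^S\frac{c_i}{w_i^2}.\tag{1}$$

**Definition 5.** A network is *BC-centered* if one transmitter, Transmitter 0, is linked to all receivers and all other transmitters have degree one. Let $w_0$ be the largest weight at Transmitter 0. Let $a_{j1}\ge a_{j2}\ge\cdots$ be the weights of the other transmitters at Receiver $j$. Put $a_j=a_{j1}$, with $a_j=0$ if there are none.

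**Theorem 1.** *For any numbers of antennas, a network is separable if and only if it is MAC-centered with*
$$w_S>0\quad\text{and}\quad\theta\le1,\tag{2}$$
*or BC-centered with*
$$\mu_{j,0}=w_0\ \text{ for every shared receiver } j,\quad\text{and}\quad\sum_ja_j\le w_0.\tag{3}$$

*Remark.* Some special cases are as follows.

- With unit weights, $\theta$ counts the transmitters of degree greater than one, and $\sum a_j$ counts the shared receivers. So the MAC-Z-BC network is the only sum-rate separable network for every antenna configuration.
- The Z network with $(\mu_{1,1},\mu_{1,2},\mu_{2,2})=(a,b,c)$ is separable exactly when $b\ge c$ and $b^2\ge ac$.
- The two four-link paths, the $\Sigma$ network and its reciprocal, are inseparable for the sum rate [1]. Both are separable with weights $(1,2,2,1)$.
- Only the MAC and the BC are separable for all weights, since every other graph contains a Z.

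To state the capacities, consider a transmitter and $L$ receivers with matrices $G_l$ and weights $\nu_1\ge\dots\ge\nu_L>0$. Define
$$B(K)=\max_{K=V_1\succeq\dots\succeq V_{L+1}=0}\ \sum_{l=1}^L\nu_l\log\frac{\det(I+G_lV_lG_l^\dagger)}{\det(I+G_lV_{l+1}G_l^\dagger)},\tag{4}$$
with $B=0$ if $L=0$. We may write $V_l=K^{1/2}T_lK^{1/2}$ with $I=T_1\succeq\dots\succeq T_{L+1}=0$. Hence $B$ is continuous in $K$, the matrices and the weights.

**Theorem 2.** *(a) Consider a MAC-centered network satisfying (2). On carrier $f$, let $H_i=H_{0,i}(f)$, let $B_{i,f}$ be (4) for the receivers of Transmitter $i$ other than Receiver 0, and put*
$$\Sigma_k=I+\sum_{i\le k}H_iQ_iH_i^\dagger+\sum_{i>k}H_iK_iH_i^\dagger,\qquad \Psi_f(Q,K)=\sum_{k=1}^S\Delta_k\log\frac{\det\Sigma_k}{\det\Sigma_0},$$
$$\varphi_f(\beta)=\max_{0\preceq K_i\preceq Q_i}\Big\{\Psi_f(Q,K)+\sum_iB_{i,f}(K_i)-\sum_i\beta_i\operatorname{tr}Q_i\Big\}.$$
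*Then every instance satisfies*
$$C(P)=C_{\rm sep}(P)=\inf_{\beta_1,\dots,\beta_S>0}\Big\{\beta\cdot P+\sum_f\varphi_f(\beta)\Big\}.\tag{5}$$

*(b) Consider a BC-centered network satisfying (3). Let $H_{jk}$ be the matrix of the $k$th other transmitter at Receiver $j$, and on each carrier put*
$$\Sigma_{jk}=I+H_{j,0}KH_{j,0}^\dagger+\sum_{1\le l\le k}H_{jl}Q_{jl}H_{jl}^\dagger.$$
*Then every instance satisfies*
$$C(P)=C_{\rm sep}(P)=\max\sum_f\Big\{B_f(K(f))+\sum_j\sum_{k\ge1}a_{jk}\log\frac{\det\Sigma_{jk}(f)}{\det\Sigma_{j,k-1}(f)}\Big\}.\tag{6}$$
*Here $B_f$ is (4) for all receivers of Transmitter 0, and the maximum is over covariances $K(f),Q_{jk}(f)$ meeting the power constraints.*

Achievability uses dirty paper coding [10], [11]. A Gaussian layer can be encoded against signals known to its transmitter, at the rate it would have in their absence and independently of them. Encoding layers of covariance $V_l-V_{l+1}$ in the order $l=1,\dots,L$ achieves $B(K)$.

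In (a), Transmitter $i$ first chooses a Gaussian codeword of covariance $Q_i-K_i$ for Receiver 0. It then encodes layers of total covariance $K_i$ against that codeword. Receiver 0 decodes in the order $S,\dots,1$ and treats the layers as noise, which gives weighted rate $\Psi_f$. Thus
$$\sum_f\varphi_f(\beta)\le\sup_{P'}\{C_{\rm sep}(P')-\beta\cdot P'\}.$$
Letting $\beta$ decrease to a supergradient of $C_{\rm sep}$ at $P$ shows that the infimum in (5) is at most $C_{\rm sep}(P)$.

In (b), each receiver successively decodes its degree-one transmitters, lowest weight first, treating Transmitter 0 as noise. It removes them and decodes its layer from Transmitter 0. This achieves (6) with separate coding.

The converses are in Appendices A–C. They complete Theorem 2 and the "if" part of Theorem 1. The "only if" part uses the following fact, proved in Appendix D.

**Property 1.** *A network in neither family of Theorem 1 has one of the following single-antenna sub-networks.*

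1. *A Z network with $a>0$ and $b<c$.*
2. *A MAC-centered network with $S\ge2$, positive weights and $\theta>1$.*
3. *A BC-centered network in which all links of Transmitter 0 have weight $w_0$, each receiver has one other transmitter, $0<a_j\le w_0$, and $\sum_j a_j>w_0$.*
4. *The two-user X network with four equal positive weights.*

The fourth is inseparable by [1, Theorem 1]. We treat the other three below. By [1, Theorem 2], a single MAC-Z-BC carrier with unit gains and powers $p_i$ has sum-capacity $\log(1+\sum p_i)$. We use this fact repeatedly. Unless stated otherwise, active links have gain one, all powers equal $P$, and $P\to\infty$.

#### 1) The Z network with $b<c$

*Case $b<\min(a,c)$.* Activate only the cross link on carrier 1, and all links on carrier 2. Separate coding gives at most $(b+\max(a,c))\log P+O(1)$. If Transmitter 2 repeats its symbol for Receiver 2 on both carriers, Receiver 1 can subtract it. This gives $(a+c)\log P-O(1)$, which is larger.

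*Case $a\le b<c$.* Take $P_1=1$, $P_2=2$ and $g=c/b>1$. On carrier 1, Transmitter 1 is disconnected, and Transmitter 2 has power gains $g$ and $1$ to Receivers 1 and 2. On carrier 2, all three links have gain one. Let $p_1,p_2$ be the powers of Transmitter 2.

Carrier 1 is a degraded Gaussian BC. Since $b\log(1+gk)\le c\log(1+k)$ for $k\ge0$, its weighted sum-capacity is $c\log(1+p_1)$. On carrier 2, the sum rate is at most $\log(2+p_2)$, and $R_{1,2}+R_{2,2}\le\log(1+p_2)$. Therefore
$$C_{\rm sep}\le\max_{p_1+p_2=2}\Big\{c\log\big[(1+p_1)(1+p_2)\big]+a\log\frac{2+p_2}{1+p_2}\Big\}.$$
At either endpoint, the marginal value of power is at least $c/2$ on the empty carrier and at most $c/3$ on the other. So a maximizer has $p_1,p_2>0$.

With these powers, let Transmitter 2 use one Gaussian codebook across both carriers, at rate $R_{2,2}=\log[(1+p_1)(1+p_2)]$. By decoding both messages, Receiver 1 obtains
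$$R_{1,1}=\min\Big\{\log2,\ \log\frac{2+p_2}{1+p_2}+\log\frac{1+gp_1}{1+p_1}\Big\}>\log\frac{2+p_2}{1+p_2}.$$
Hence $C>C_{\rm sep}$.

#### 2) The MAC-centered network with $\theta>1$

By the preceding example we may assume $c_i\le w_i$ for all $i$. Put $\mathcal I=\{i:c_i>0\}$. Keep the transmitters in $\mathcal I\cup\{1\}$, and keep one private receiver of weight $c_i$ for each $i\in\mathcal I$.

*Case $\sum c_i>w_1$.* Use $q=|\mathcal I|$ carriers, indexed by $\mathcal I$. On carrier $i$, activate all links to Receiver 0 and the private link of Transmitter $i$. Separate coding gives at most $qw_1\log P+O(1)$.

For joint coding, repeat each private symbol on all carriers. Fix a carrier $f_0$, with $f_0=1$ if $1\in\mathcal I$. On every other carrier, Transmitter 1 adds a fresh symbol for Receiver 0. That receiver removes all interference by subtracting its output on $f_0$. The weighted rate is $((q-1)w_1+\sum c_i)\log P-O(1)$, which is larger.

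*Case $\sum c_i\le w_1$.* Since $\theta>1$, some $s\in\mathcal I$ has $w_s<w_1$. It follows that $c_1<w_1$.

*Parameters.* Choose $\hat w_s\in(w_s,w_1)$, and $\hat w_i=w_i$ for $i\ne s$, so that $w_1\sum c_i/\hat w_i^2>1$. Put $\hat c_1=c_1$ and $\hat c_i=\kappa c_i$ for $i\ne1$, where $\kappa\in(0,1)$ makes $w_1\sum\hat c_i/\hat w_i^2=1$. For $i\in\mathcal I$ put $r_i=\hat c_i/\hat w_i$. Then
$$\sum r_i<1<w_1\sum\frac{r_i}{w_i},\qquad \sum\frac{r_i^2}{\hat c_i}=\frac1{w_1}.\tag{7}$$
Choose $\tilde r_i\in(0,r_i)$ with $w_1\sum\tilde r_i/w_i>1$, and set
$$t=1-\sum\tilde r_i,\qquad K_i=\frac{\tilde r_i}{t},\qquad N_i=\frac{r_i-\tilde r_i}{t},\qquad \sigma=\sum\frac{K_i}{w_i},\qquad\sigma_2=\sum\frac{K_i}{w_i^2}.$$
Thus $1+\sum K_i=1/t$ and $w_1t\sigma>1$. Finally, let $\eta>0$ and $\tau=1/(1+\eta)$.

*The instance.* There are two carriers. Gains can be absorbed into the inputs, so we describe the instance with unit gains to Receiver 0 and positive prices: signal powers $p_i(1),p_i(2)$ use transmit power $\beta_i(1)p_i(1)+\beta_i(2)p_i(2)$. The private links are absent on carrier 1 and have power gains $1/N_i$ on carrier 2. The prices are
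$$\beta_i(1)=\tau w_i,\qquad \beta_1(2)=tw_1,\qquad\beta_i(2)=tc_i/r_i\quad(i\in\mathcal I).$$
The last two formulas agree if $1\in\mathcal I$. Let $\ell_f=\sup_p\{C_f(p)-\beta(f)\cdot p\}$, where $p$ denotes signal powers. For every budget, $C_{\rm sep}(P)\le\ell_1+\ell_2+\sum P_i$.

*Separate coding.* The MAC bounds give
$$\ell_1\le\sum_k\Delta_k\max_{z\ge0}\{\log(1+z)-\tau z\}=w_1[\log(1+\eta)-\tau\eta].\tag{8}$$
We claim that
$$\ell_2\le\sum_{i\in\mathcal I}\big[c_i\log(1+K_i/N_i)-\beta_i(2)K_i\big].\tag{9}$$

To prove it, raise $w$ to $\hat w$ and split $c_i=\hat c_i+(c_i-\hat c_i)$. Split the price correspondingly as $\beta_i(2)=t\hat w_i+(c_i-\hat c_i)t/r_i$. The second parts contribute at most
$$(c_i-\hat c_i)\big[\log(1+p_i/N_i)-p_i/(K_i+N_i)\big],$$
which is largest at $p_i=K_i$.

The weights $(\hat w,\hat c)$ satisfy (2), so Theorem 2(a) bounds the first parts by $\varphi_2(t\hat w)$, computed with these weights. Write $k_i$ for the private powers in that maximization, and define
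$$e(x)=-\log(1-x)-x,\qquad x=1-t\Big(1+\sum k_i\Big),\qquad x_i=\frac{t(K_i-k_i)}{r_i}\quad(i\in\mathcal I).$$
Then $x,x_i<1$ and $x\le\sum r_ix_i$. The term $\Psi_2$, less the price of the non-private powers, is at most
$$w_1\max_{z\ge0}\Big\{\log\Big(1+\frac z{1-x}\Big)-z\Big\}=w_1e(x^+).$$
The term $\hat c_i\log(1+k_i/N_i)-t\hat w_ik_i$ equals its value at $K_i$ minus $\hat c_ie(x_i)$. For each integer $m\ge2$, Jensen's inequality, Cauchy–Schwarz and (7) give
$$(x^+)^m\le\Big(\sum r_i(x_i^+)^{m/2}\Big)^2\le\frac1{w_1}\sum\hat c_i(x_i^+)^m.$$
Since $e(x)=\sum_{m\ge2}x^m/m$ on $[0,1)$ and $e\ge0$ on $(-\infty,1)$, we get $w_1e(x^+)\le\sum\hat c_ie(x_i)$. This proves (9).

*Joint coding.* Transmitter $i\in\mathcal I$ sends a private symbol of power $K_i$ along the vector $(\epsilon/w_i,1)$. Transmitter 1 sends a unit-power symbol to Receiver 0 along $(\sqrt\eta,-\epsilon\sigma/\sqrt\eta)$. If $1\in\mathcal I$, its private symbol is dirty paper coded against this one. The private rates are $\log(1+K_i/N_i)$.

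At Receiver 0, the covariances without and with the desired signal are
$$\begin{bmatrix}1+\epsilon^2\sigma_2&\epsilon\sigma\\ \epsilon\sigma&1/t\end{bmatrix},\qquad\begin{bmatrix}1+\eta+\epsilon^2\sigma_2&0\\0&1/t+\epsilon^2\sigma^2/\eta\end{bmatrix}.$$
The total transmit power exceeds its value at $\epsilon=0$ by $\epsilon^2(\tau\sigma+w_1t\sigma^2/\eta)$. Expanding the determinants, the weighted rate minus the total power exceeds the sum of the bounds (8) and (9) by
$$\epsilon^2\big[\sigma(w_1t\sigma-\tau)-w_1(1-\tau)\sigma_2\big]+O(\epsilon^4).$$
As $w_1t\sigma>1$, this is positive if we choose first $\eta$ and then $\epsilon$ small. Taking $P$ to be the powers used by this scheme gives $C(P)>C_{\rm sep}(P)$.

#### 3) The BC-centered network with $\sum a_j>w_0$

Let there be $q$ receivers and $q$ carriers. On carrier $j$, activate all links of Transmitter 0 and the other link of Receiver $j$. Separate coding gives at most $qw_0\log P+O(1)$.

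Let Transmitter 0 send fresh symbols for Receiver 1 on carriers $2,\dots,q$, and minus their sum on carrier 1. Receiver 1 sees the fresh symbols without interference. Each receiver cancels Transmitter 0 by adding its $q$ outputs. The weighted rate is $((q-1)w_0+\sum a_j)\log P-O(1)$, which is larger.

With Lemma 1 and Property 1, these examples prove the "only if" part of Theorem 1.

## IV. Conclusion

We have classified the separable single-hop Gaussian networks with independent messages, for all weighted sum rates and antenna configurations, and found their weighted sum-capacities. The classification concerns separability at all gains. It does not identify the individual separable instances of an inseparable network, and it does not cover multicast messages.

## Appendix A: A Bound for Broadcast Components

The next lemma replaces several receivers by a single one. Its construction is the channel enhancement of Weingarten, Steinberg and Shamai [11]. We also need it to be continuous.

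**Lemma 2.** *In (4), suppose $N_l=(G_l^\dagger G_l)^{-1}$ exists for every $l$ on every carrier. For each carrier there is a continuous map $K\mapsto N_f(K)\succ0$, defined for $K\succ0$, with the following properties.*

*(i) $N_f(K)\preceq N_l$ whenever $\nu_l=\nu_1$.*

*(ii) Fix $K(f)\succ0$ and put $N(f)=N_f(K(f))$. Let $X$ be a square-integrable input over $n$ uses of all carriers, with $(U,W_1,\dots,W_L,X)$ independent of the noises. Let $Y_l=G_lX+Z_l$ and $\tilde Y=X+\tilde Z$, where $\tilde Z$ has independent $\mathcal{CN}(0,N(f))$ blocks. Then*
$$\sum_l\nu_lI(W_l;Y_l|U,W_{<l})\le\nu_1I(X;\tilde Y|U)+n\sum_f\big[B_f(K(f))-\nu_1\log\det(I+K(f)N(f)^{-1})\big].\tag{10}$$

*Proof.* Fix a carrier and a maximizer in (4). The constraints are strictly feasible. So there are KKT multipliers $\Lambda_l\succeq0$ with $\Lambda_l(V_l-V_{l+1})=0$ and
$$\nu_l(V_l+N_l)^{-1}+\Lambda_l=\nu_{l-1}(V_l+N_{l-1})^{-1}+\Lambda_{l-1},\qquad l\ge2.$$
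Define Hermitian matrices $\tilde N_l\preceq N_l$ by
$$\nu_l(V_{l+1}+\tilde N_l)^{-1}=\nu_l(V_{l+1}+N_l)^{-1}+\Lambda_l.\tag{11}$$
The matrix $E=(V_{l+1}+N_l)^{-1}(V_l-V_{l+1})$ is unchanged when $\tilde N_l$ replaces $N_l$, and $E\Lambda_l=0$. Also $V_l+N_l=(V_{l+1}+N_l)(I+E)$, and likewise for $\tilde N_l$. Hence the $l$th determinant ratio in (4) is $\det(I+E)$ for both noise covariances.

Multiplying (11) by $(I+E)^{-1}$ shows that it also holds with $V_l$ in place of $V_{l+1}$. The KKT equations therefore become
$$V_l+\tilde N_{l-1}=\frac{\nu_{l-1}}{\nu_l}(V_l+\tilde N_l).\tag{12}$$
Since $V_{L+1}=0$, (11) gives $\tilde N_L\succ0$. Then (12) gives $\tilde N_1\succeq\dots\succeq\tilde N_L$, with equality between equal weights. Set $N_f(K)=\tilde N_1$. This gives (i).

Let $\tilde Y_l=X+\tilde Z_l$ have noise blocks of covariance $\tilde N_l$. Since $Y_l$ is a degraded version of $\tilde Y_l$, the left side of (10) is at most
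$$\nu_1h(\tilde Y_1|U)+\sum_{l\ge2}\big[\nu_lh(\tilde Y_l|U,W_{<l})-\nu_{l-1}h(\tilde Y_{l-1}|U,W_{<l})\big]-\nu_Lh(\tilde Z_L).$$
The entropy power inequality [12] states that
$$h(\sqrt\lambda A+\sqrt{1-\lambda}A')\ge\lambda h(A)+(1-\lambda)h(A')$$
for independent $A,A'$, with equality for Gaussians of equal covariance. Apply it conditionally with $\lambda=\nu_l/\nu_{l-1}$, writing $\tilde Y_{l-1}$ as $\tilde Y_l$ plus independent noise. By (12), the $l$th bracket is at most its value for a conditionally Gaussian input with blocks of covariance $V_l$. (The bracket vanishes if $\lambda=1$.) Summing these values and using the preserved determinant ratios gives (10).

For continuity, apply (10) with $F=n=1$ to independent Gaussian layers. With $N=N_f(K)$, this gives
$$B(K')\le B(K)+\nu_1\log\frac{\det(K'+N)}{\det(K+N)}\qquad\text{for all }K'\succ0.$$
Let $B(K',T)$ be the objective in (4) at $V_l=K'^{1/2}T_lK'^{1/2}$. If $T$ is optimal at $K$, then $B(\cdot,T)$ is a smooth lower bound on $B$ that is exact at $K$. The upper and lower bounds must have the same gradient there, so
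$$\nu_1(K+N)^{-1}=\nabla_KB(K,T)\qquad\text{for every optimal }T.$$
The $T$ range over a compact set, limits of optimal $T$ are optimal, and this gradient is jointly continuous. Hence $N_f$ is continuous. ∎

## Appendix B: Gaussian Maximizers

All vectors in this appendix are real. The complex case follows by separating real and imaginary parts and rescaling.

**Lemma 3.** *Let $w_1\ge\dots\ge w_S>0$, $c_i>0$, $\beta_i>0$ and $\theta<1$. Let $Y=\sum H_iX_i+Z$ and $Y_i=G_iX_i+Z_i$, with each $G_i$ invertible and with standard Gaussian noises. Over independent pairs $(U_i,X_i)$ that are independent of the noises and have $\mathbb E|X_i|^2<\infty$, the functional*
$$\Phi=\sum_{k=1}^S\Delta_kh(Y|U_{>k})-w_1h(Y|U_{>0})+\sum_ic_ih(Y_i|U_i)-\sum_i\beta_i\mathbb E|X_i|^2$$
*attains its maximum. There are matrices $K_i$ such that, at every maximizer, $X_i$ given $U_i$ is almost surely Gaussian with covariance $K_i$.*

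The proof is an infinitesimal relative of the rotation argument of Geng and Nair [13], and it uses Gaussian perturbations as in [12], [14]. In place of subadditivity, it extracts a strong data processing inequality from optimality and applies it to two maximizers at once. Courtade [15] earlier used maximal correlation to contract Fisher information.

*Proof.* Write the entropy terms of $\Phi$ as $\sum_\alpha s_\alpha h(O_\alpha|\mathcal U_\alpha)$, where $O_\alpha=\sum_iH_{\alpha i}X_i+Z_\alpha$ has dimension $d_\alpha$. The index $\alpha=k\in\{0,\dots,S\}$ stands for $h(Y|U_{>k})$, and $\alpha=(i)$ stands for $h(Y_i|U_i)$. The only negative coefficient is $s_0=-w_1$.

The conditional score is $\rho_\alpha=\nabla\log p(O_\alpha|\mathcal U_\alpha)=-\mathbb E[Z_\alpha|O_\alpha,\mathcal U_\alpha]$. Put
$$\tilde O_\alpha=O_\alpha-\mathbb E[O_\alpha|\mathcal U_\alpha],\qquad J_\alpha=\mathbb E\rho_\alpha\rho_\alpha^{\mathsf T},\qquad\Sigma_\alpha=\mathbb E\tilde O_\alpha\tilde O_\alpha^{\mathsf T},$$
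$$\tilde X_i=X_i-\mathbb E[X_i|U_i],\qquad K_i=\mathbb E\tilde X_i\tilde X_i^{\mathsf T}.$$
Integration by parts gives $\mathbb E\rho_\alpha\tilde O_\alpha^{\mathsf T}=-I$.

We use two standard expansions, with $\alpha$ suppressed. Let $D$ be a square-integrable function of the pairs, and let $N\sim\mathcal N(0,C)$ be independent of everything else. As $u\to0$ and $t\downarrow0$,
$$h(O+uD+\sqrt tN|\mathcal U)=h(O|\mathcal U)-u\,\mathbb E\rho^{\mathsf T}D+\tfrac t2\operatorname{tr}(JC)+o(|u|+t).\tag{13}$$
For scalar $D$ with $\mathbb E[D|\mathcal U]=0$, and $C=1$,
$$I(O;\sqrt tD+N|\mathcal U)=\tfrac t2\,\mathbb E\big(\mathbb E[D|O,\mathcal U]\big)^2+o(t).\tag{14}$$
After whitening the noise, (13) follows from [16]: for square-integrable $x$, the gradient of $I(x;Hx+Z)$ in $H$ is $H$ times the MMSE matrix. Equation (14) follows from $I(D;\sqrt tD+N)=\frac t2\operatorname{Var}D+o(t)$ [17], applied given $\mathcal U$ and given $(O,\mathcal U)$. Dominated convergence justifies the conditioning in both cases.

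**Step 1: Existence.** The functional depends on $(U_i,X_i)$ only through the distribution $\pi_i$ of the conditional law of $X_i$ given $U_i$. Each entropy is bounded below by that of the noise and grows at most logarithmically in the second moments. So a maximizing sequence has bounded second moments.

The laws with second moment at most $r$ form a weakly compact set, whose complement has $\pi_i$-probability $O(1/r)$. Along a subsequence, therefore, the $\pi_i$ and the marginal laws of the $X_i$ converge weakly. On these compact sets, entropy after the addition of Gaussian noise is weakly continuous [13]. Their complements contribute $O(r^{-1}\log r)$ uniformly. Thus the entropy terms converge. Second moments are lower semicontinuous, so the limit is a maximizer.

Every maximizer has $\mathbb EX_i=0$, since centering lowers the cost and preserves the entropies.

**Step 2: A matrix inequality at a maximizer.** Define
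$$M_i=2\beta_iI-\sum_\alpha s_\alpha H_{\alpha i}^{\mathsf T}J_\alpha H_{\alpha i}.$$
By (13), adding independent $\mathcal N(0,tC)$ noise to $X_i$ changes $\Phi$ by $-\frac t2\operatorname{tr}(M_iC)+o(t)$. Hence $M_i\succeq0$.

The terms that condition on $U_i$ are $\alpha=0,\dots,i-1$ and $\alpha=(i)$. For these, define
$$\xi_{\alpha i}=\begin{bmatrix}\mathsf a_{\alpha i}\\ \mathsf b_{\alpha i}\end{bmatrix}=\mathbb E\left[\begin{bmatrix}H_{\alpha i}^{\mathsf T}Z_\alpha\\ \tilde X_i\end{bmatrix}\,\middle|\,O_\alpha,\mathcal U_\alpha\right],\qquad\Gamma_{\alpha i}=\mathbb E\xi_{\alpha i}\xi_{\alpha i}^{\mathsf T}.$$
Fix vectors $v,\lambda$. Let $D=\lambda^{\mathsf T}\tilde X_i$ and $A=\sqrt tD+N$, with $N$ an independent standard normal variable. Replace $(U_i,X_i)$ by
$$\big((U_i,A),\ X_i+\sqrt t\,vA\big).$$

The input has changed by a drift $tvD$ and a noise $\sqrt t\,vN$. Suppose first that $A$ is not appended to $U_i$. The drift has no first-order effect, because it can be applied with either sign at a maximizer. So $\Phi$ changes by $-\frac t2v^{\mathsf T}M_iv+o(t)$. By (13), an entropy that conditions on $U_i$ changes to first order by
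$$\tfrac t2\mathbb E(v^{\mathsf T}\mathsf a)^2+t\,\mathbb E(v^{\mathsf T}\mathsf a)(\lambda^{\mathsf T}\mathsf b).$$
Appending $A$ affects only these entropies. In each of them the shift $\sqrt t\,vA$ is now known, so by (14) the change is instead $-\frac t2\mathbb E(\lambda^{\mathsf T}\mathsf b)^2$. The difference is $-\frac t2\mathbb E(v^{\mathsf T}\mathsf a+\lambda^{\mathsf T}\mathsf b)^2$. Since $\Phi$ cannot increase for any $v,\lambda$,
$$\operatorname{diag}(M_i,0)+c_i\Gamma_{(i)i}+\sum_{k=1}^{i-1}\Delta_k\Gamma_{ki}-w_1\Gamma_{0i}\succeq0.$$
Each $\xi_{ki}$ is a conditional expectation of $\xi_{0i}$, so $\Gamma_{ki}\preceq\Gamma_{0i}$. As $w_1-\sum_{k=1}^{i-1}\Delta_k=w_i$, we obtain
$$w_i\Gamma_{0i}\preceq c_i\Gamma_{(i)i}+\operatorname{diag}(M_i,0).\tag{15}$$

**Step 3: Comparing two maximizers.** Take a second maximizer, independent of the first and marked by primes. It may have the same law as the first. Let $\zeta_i\sim\mathcal N(0,\operatorname{Cov}X_i'-K_i')$ and $\chi_i\sim\mathcal N(0,K_i')$ be independent of everything else. For all $i$ simultaneously, replace $(U_i,X_i)$ by
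$$\big((U_i,\zeta_i),\ \sqrt{1-t}\,X_i+\sqrt t\,(\zeta_i+\chi_i)\big).$$
We compute the derivative of $\Phi$ at $t=0$ in two ways.

First, the $\alpha$th entropy becomes $h(\sqrt{1-t}\,O_\alpha+\sqrt tN_\alpha|\mathcal U_\alpha)$, with independent $N_\alpha\sim\mathcal N(0,\Sigma'_\alpha)$. Its derivative is $\frac12(\operatorname{tr}J_\alpha\Sigma'_\alpha-d_\alpha)$. The cost has derivative $\sum\beta_i(\mathbb E|X_i'|^2-\mathbb E|X_i|^2)$.

Second, by (13) the derivative is the sum of three separate effects. The scaling contributes zero, by stationarity. Adding and revealing the $\zeta_i$ contributes at most zero, by maximality. Adding the $\chi_i$ contributes $-\frac12\sum\operatorname{tr}M_iK_i'$.

Exchange the two maximizers and add the resulting inequalities. The costs cancel, leaving
$$\sum_\alpha s_\alpha E_\alpha+\sum_i\big(\operatorname{tr}M_iK_i'+\operatorname{tr}M_i'K_i\big)\le0,$$
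where
$$E_\alpha=\operatorname{tr}J_\alpha\Sigma'_\alpha+\operatorname{tr}J'_\alpha\Sigma_\alpha-2d_\alpha=\mathbb E\psi_\alpha^2,\qquad\psi_\alpha=\tilde O_\alpha^{\mathsf T}\rho'_\alpha-\rho_\alpha^{\mathsf T}\tilde O'_\alpha.$$
Put $t_i=c_iE_{(i)}+\operatorname{tr}M_iK_i'+\operatorname{tr}M_i'K_i$, a sum of nonnegative terms. Dropping $\Delta_kE_k\ge0$ for $k\ge1$ gives
$$\sum_it_i\le w_1E_0.\tag{16}$$

**Step 4: The reverse bound.** Let $\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. We have $\mathsf a_{0i}=-H_i^{\mathsf T}\rho_0$ and $\sum_iH_i\mathsf b_{0i}=\tilde O_0+\rho_0$, and similarly for $\alpha=(i)$. Therefore
$$\psi_0=\sum_i\xi_{0i}^{\mathsf T}\Omega\xi'_{0i},\qquad\psi_{(i)}=\xi_{(i)i}^{\mathsf T}\Omega\xi'_{(i)i}.$$
By independence, $\mathbb E(\xi^{\mathsf T}\Omega\xi')^2=\operatorname{tr}(\Gamma\Omega\Gamma'\Omega^{\mathsf T})$. This expression is monotone in each of $\Gamma,\Gamma'\succeq0$. Apply (15) to both maximizers and expand. The term containing both $M_i$ and $M_i'$ vanishes. The mixed terms involve only $\mathbb E\mathsf b_{(i)i}\mathsf b_{(i)i}^{\mathsf T}\preceq K_i$ and its primed version. Hence
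$$w_i^2\,\mathbb E(\xi_{0i}^{\mathsf T}\Omega\xi'_{0i})^2\le c_i^2E_{(i)}+c_i\operatorname{tr}M_iK_i'+c_i\operatorname{tr}M_i'K_i=c_it_i.$$
The triangle inequality in $L^2$ and Cauchy–Schwarz now give
$$w_1E_0\le w_1\Big(\sum_i\frac{\sqrt{c_it_i}}{w_i}\Big)^2\le\theta\sum_it_i.$$
Since $\theta<1$, (16) forces $t_i=0$, and so $E_{(i)}=0$, for all $i$.

When the two maximizers have the same law, this says, with the index $(i)$ suppressed, that
$$\mathbb E\big|\Sigma^{1/2}\rho+\Sigma^{-1/2}\tilde O\big|^2=\operatorname{tr}J\Sigma-d=0.$$
So $Y_i$ given $U_i$ is Gaussian with the fixed covariance $\Sigma=I+G_iK_iG_i^{\mathsf T}$. Dividing characteristic functions shows that $X_i$ given $U_i$ is Gaussian with covariance $K_i$.

For two arbitrary maximizers, $E_{(i)}=0$ now reads $\operatorname{tr}\Sigma^{-1}\Sigma'+\operatorname{tr}\Sigma'^{-1}\Sigma=2d$. All eigenvalues of $\Sigma^{-1}\Sigma'$ therefore equal one, so $K_i=K_i'$. ∎

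## Appendix C: The Two Families Are Separable

### Converse for Theorem 2(a)

Fix $\beta>0$ and $\delta\in(0,1)$, and modify the instance in three ways:

- Multiply the weights of all links not ending at Receiver 0 by $1-\delta$.
- Give each transmitter with $c_i=0$ a private receiver. Its weight is positive, at most $\delta$, and small enough that $\theta<1$.
- Append the rows $\sqrt\delta I$ to the matrix of every link not ending at Receiver 0.

The new weighted sum-capacity satisfies $C^\delta\ge(1-\delta)C$, and Lemmas 2 and 3 apply. Until the last step, $c_i$ and $B_{i,f}$ refer to the modified instance.

For matrices $N_i(f)\succ0$, let $\tilde Y_i=X_i+\tilde Z_i$ have these noise covariances. Over $n$ uses of all carriers, consider
$$\hat\Phi=\sum_iw_iI(U_i;Y_0|U_{>i})+\sum_ic_iI(X_i;\tilde Y_i|U_i)-\sum_i\beta_i\mathbb E|X_i|^2.$$
This is the functional of Lemma 3 plus a constant. It is unchanged when the block of one carrier and one time is multiplied by the same phase in all inputs.

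By the uniqueness in Lemma 3, the conditional covariances at a maximizer are invariant under these phase changes. The Gaussian vectors $\tilde X_i$ therefore have independent, circularly symmetric blocks. This determines $h(Y_0|U_{>0})$ and $h(\tilde Y_i|U_i)$ as sums over blocks. For $k\ge1$, bound $h(Y_0|U_{>k})$ by the sum of the Gaussian entropies of its blocks. We obtain
$$\hat\Phi\le n\sum_f\max_{0\preceq K_i\preceq Q_i}\Theta_f(Q,K;N(f)),\tag{17}$$
where
$$\Theta_f(Q,K;N)=\Psi_f(Q,K)+\sum_ic_i\log\det(I+K_iN_i^{-1})-\sum_i\beta_i\operatorname{tr}Q_i.$$

For $F=n=1$, every maximizer $(Q,K)$ of $\Theta_f$ yields a maximizer of $\hat\Phi$: take $X_i=U_i+\tilde X_i$ with independent Gaussian parts of covariances $Q_i-K_i$ and $K_i$. By Lemma 3, the $K$-component of the maximizer is unique. Call it $K_f^*(N)$.

Comparing a maximizer with $(Q/2,K/2)$ gives
$$\sum_i\beta_i\operatorname{tr}Q_i\le2\Big(w_1m_0+\sum_ic_im_i\Big)\log2,\tag{18}$$
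where $m_0$ and $m_i$ count the antennas of Receiver 0 and Transmitter $i$. Thus $K_f^*$ takes values in a compact convex set that does not depend on $N$. Uniqueness and compactness make $K_f^*$ continuous.

Let $N_{i,f}(\cdot)$ be the map of Lemma 2 for the receivers of Transmitter $i$ other than Receiver 0. By Brouwer's theorem, the map
$$K\mapsto K_f^*\big((N_{i,f}(K_i+\delta I))_i\big)$$
has a fixed point $K(f)$. Put $N_i(f)=N_{i,f}(K_i(f)+\delta I)$, and let $(Q(f),K(f))$ maximize $\Theta_f(\cdot,\cdot\,;N(f))$.

Now take any reliable sequence of codes. Let $U_i$ be the message from Transmitter $i$ to Receiver 0. Let $W_{i1},W_{i2},\dots$ be its other messages in order of decreasing weight. Fano's inequality gives
$$nR_{0,i}\le I(U_i;Y_0|U_{>i})+o(n),\qquad nR_{il}\le I(W_{il};Y_{il}|U_i,W_{i,<l})+o(n).$$
Apply (10) at the matrices $K_i(f)+\delta I$, then the power constraints, then (17). The log determinants involving $N_i(f)$ have a nonpositive total, because $K_i(f)\preceq K_i(f)+\delta I$. Therefore
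$$C^\delta(P)\le\beta\cdot P+\sum_f\Big\{\Psi_f(Q(f),K(f))+\sum_iB_{i,f}(K_i(f)+\delta I)-\sum_i\beta_i\operatorname{tr}Q_i(f)\Big\}.$$
By (18), the matrices $Q_i(f),K_i(f)$ stay bounded as $\delta\to0$. The continuity of (4) then gives $C(P)\le\beta\cdot P+\sum_f\varphi_f(\beta)$ for the original instance. By monotonicity, this bound also holds when some powers are zero. ∎

### Converse for Theorem 2(b)

Let $K(f)$ and $Q_{jk}(f)$ be the time-averaged second moment matrices of a code. Put $Y_j^\circ=H_{j,0}X_0+Z_j$.

Reveal all other inputs to the receivers, and append the rows $\sqrt\delta I$ to each matrix of Transmitter 0. Let $B_f^\delta$ be (4) for the enlarged matrices. By Fano's inequality and Lemma 2 at $K(f)+\delta I$,
$$n\sum_j\mu_{j,0}R_{j,0}\le w_0I(X_0;\tilde Y)+n\sum_f\big[B_f^\delta(K(f)+\delta I)-w_0\log\det(I+K(f)N(f)^{-1})\big]+o(n).\tag{19}$$

In the original channel, the other messages satisfy $nR_{jk}\le I(X_{jk};Y_j|X_{j,>k})+o(n)$. Sum by parts in $k$ and bound the entropies with positive coefficients by their Gaussian values. This gives
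$$n\sum_ka_{jk}R_{jk}\le n\sum_{f,k}(a_{jk}-a_{j,k+1})\log\det\Sigma_{jk}(f)-a_jI(X_0;Y_j^\circ)+o(n),\tag{20}$$
where the weight after the last one is zero.

Every shared receiver has $\mu_{j,0}=w_0$. By Lemma 2(i), we may therefore couple the noises so that $X_0\to\tilde Y\to Y_j^\circ$ is a Markov chain for each such $j$. The mutual informations in (19) and (20) add up to
$$\Big(w_0-\sum_ja_j\Big)I(X_0;\tilde Y)+\sum_ja_jI(X_0;\tilde Y|Y_j^\circ).$$
All coefficients are nonnegative by (3). Gaussian laws maximize entropy and conditional entropy for given second moments. By the chain rule and concavity in time, each term is at most its value for independent $\mathcal{CN}(0,K(f))$ blocks. The sum is thus at most
$$n\sum_f\Big[w_0\log\det(I+K(f)N(f)^{-1})-\sum_ja_j\log\det\Sigma_{j0}(f)\Big].$$
The terms in $N(f)$ cancel against those in (19). Maximizing over the covariances, and letting $n\to\infty$ and then $\delta\to0$, gives (6). ∎

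## Appendix D: Proof of Property 1

Suppose a network has none of the four listed sub-networks. We show that it lies in one of the two families.

A link of weight zero, together with a positive link at each of its ends, would form sub-network 1. So all weights are positive. Excluding sub-network 1 also gives:

$(\ast)$ A link to a shared receiver has the largest weight at its transmitter.

**Case 1: No shared receiver.** By connectivity there is one transmitter, and (3) holds.

**Case 2: One shared receiver.** By connectivity, every transmitter is linked to it. The network is MAC-centered with $S\ge2$. Excluding sub-network 2 gives (2).

**Case 3: At least two shared receivers.** A path between two of them contains a transmitter $T_0$ that is linked to two shared receivers. By $(\ast)$, all links from $T_0$ to shared receivers have its largest weight $w_0$.

Let $R$ be any shared neighbor of $T_0$, and let $R'$ be another. Let $T\ne T_0$ be linked to $R$ with weight $a$. The path $T,R,T_0,R'$ is MAC-centered at $R$ with $\theta=\max(a,w_0)/w_0$. Hence $a\le w_0$. Suppose $T$ has a second neighbor $R''$.

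- *Sub-case (a): $R''\ne R'$.* The path $R'',T,R,T_0,R'$ is MAC-centered at $R$. Transmitter $T_0$ contributes $1$ to $\theta$, and $T$ contributes a positive amount. This is sub-network 2.
- *Sub-case (b): $R''=R'$.* By $(\ast)$, the links from $T$ to $R$ and $R'$ both have weight $a$. Exchanging the roles of $T$ and $T_0$ gives $w_0\le a$. The four links have equal weight and form sub-network 4.

So every transmitter that shares a receiver with $T_0$ has degree one. By connectivity, the network is BC-centered at $T_0$, with every $a_j\le w_0$. Excluding sub-network 3 gives $\sum a_j\le w_0$, so (3) holds. ∎
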